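# A Pythagorean Law for LLM Judges: The Price of Repeatability under Gaussian Rewording

Claude

*Autonomous unpublished manuscript*

## Abstract

Lowering a judge's sampling temperature makes repeated calls agree, yet it can make verdicts depend several times more on prompt wording. We ask whether any judge can avoid this exchange. We model rewording as Gaussian noise on a Gaussian latent representation, and let the judge be an arbitrary randomized map from that representation to finitely many verdicts. When rewording and call variation both tend to zero, at any relative rates, we determine the least possible prompt dispersion to first order. The result holds for any fixed positive verdict shares, uniformly in the latent dimension. The frontier is almost exactly Pythagorean: if $\Phi$ is the flip rate of the most stable deterministic judge, every judge satisfies
$$U_{\rm total}^2\ \ge\ U_{\rm call}^2+\bigl(\pi^3/32-o(1)\bigr)\Phi^2 ,$$
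and the constant $\pi^3/32\approx.969$ is optimal. In the same limit, softmax sampling on suitable linear logits comes within 8.1% of the frontier. For two equally frequent verdicts we also prove an inequality at every noise level, with the optimal exponent. These results suggest $\sqrt{U_{\rm total}^2-U_{\rm call}^2}$ as a measure of prompt sensitivity. In a descriptive reanalysis of published estimates, this index moves from .125 to .112 for a judge whose prompt dispersion rises fivefold under cooling.

## 1 Introduction

Take the two judges in the temperature study of Feng et al. (2026). At temperature one, rewording the prompt within a fixed presentation order adds 2.1 percentage points of disagreement for Qwen and 3.6 for Gemma. At temperature zero both judges repeat themselves almost perfectly, and the figures become 10.6 and 6.3. Qwen has gained repeatability, lost prompt stability, and changed places with Gemma. Is this an accident of softmax sampling, or would any judge have paid the same price?

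Feng et al. establish the effect with a corrected estimator and illustrate it with two prompts that have opposite logit gaps. That example leaves open whether a better decoder, a reasoning stage, or a vote could deliver both kinds of stability. It also does not say how to compare judges whose call variation differs.

We answer the first question in a model that specifies how prompts perturb an item but places no restriction on the judge. The answer suggests a comparison for the second. Repeat-adjusted scores subtract call disagreement from total disagreement. Along the frontier, the nearly conserved quantity is the difference of their *squares*.

**Relation to existing work.** Evaluation studies subtract a repeat baseline from paraphrase disagreement (Bellibatlu et al., 2026), measure repeatability across temperatures (Yagubyan, 2026), and separate call, prompt, and order components (Feng et al., 2026). They measure given judges. We bound what any judge in the model can achieve.

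For deterministic judges, our problem is Gaussian noise stability. Borell (1985) solved it for two verdicts. For more verdicts, Milman and Neeman (2022) solved the perimeter problem, Heilman (2019) treated small noise, and Heilman and Tarter (2021) proved a dimension reduction. We use the theorems of Borell and of Milman and Neeman, and adapt Heilman and Tarter's translation argument. We claim no novelty for the endpoint $U_{\rm call}=0$.

Our penalized objective is a nonlocal phase-transition energy. Its convergence to perimeter, for a scalar function in fixed Euclidean dimension and with a fixed penalty, is due to Alberti and Bellettini (1998). Goldman and Novaga (2012) treat the local Gaussian energy. We also use the Cauchy–Schwarz device of Modica and Mortola (1977). To our knowledge, the dimension-free frontier, its Pythagorean bounds, and Theorem 2 are new.

**Contributions.**

*The frontier.* For small Gaussian rewordings and small call variation, matching bounds give the least prompt dispersion at each level of call variation (Theorem 1). Theorem 2 gives a non-asymptotic inequality for balanced binary judges.

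*Cooling.* In the same limit, softmax sampling on generic piecewise-affine logits conserves the index up to an explicit factor (Theorem 3).

*Deployment.* In this model, repeated calls cannot improve the frontier, whereas $K$ independent rewordings rescale it by $1/\sqrt K$ (Corollary 1).

## 2 Two Kinds of Stability and a Model of Rewording

Fix a presentation order and an alphabet of $C\ge2$ verdicts, which may include ties and invalid outputs. Draw an item and two independent prompts for it. Let $P,P'$ be the resulting verdict laws, viewed as points of the simplex $\Delta_C$. Define
$$U_{\rm call}=\mathbb E[1-\|P\|^2],\qquad U_{\rm prompt}=\tfrac12\mathbb E\|P-P'\|^2,\qquad U_{\rm total}=U_{\rm call}+U_{\rm prompt}.$$
Two calls disagree with probability $U_{\rm call}$ under one prompt and $U_{\rm total}$ under independent prompts. Averaged over orders, $U_{\rm prompt}$ is the sum of the prompt and interaction components of Feng et al. Our **sensitivity index** is
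$$\kappa=\sqrt{U_{\rm total}^2-U_{\rm call}^2}=\sqrt{U_{\rm prompt}\,(U_{\rm prompt}+2U_{\rm call})}.\tag{1}$$
For a deterministic judge, $\kappa$ is its *flip rate*: the probability that rewording changes the verdict.

**What the index controls without a model.** The following bound is a form of Cheeger rounding (compare Mohar, 1989).

**Proposition 1 (Freezing a judge).** *Take any binary judge and any distribution of items and prompts. Draw one threshold $\tau$ with density $\frac8\pi\sqrt{t(1-t)}$ on $[0,1]$, and return verdict 1 exactly when $P_1>\tau$. On average over $\tau$, this deterministic judge has flip rate at most $4\kappa/\pi$ and disagrees with a call of the original judge with probability at most $U_{\rm call}$.*

**Gaussian rewording.** Sharp constants and a converse require a model. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. An item is $S\sim\gamma$, and a prompt presents it as
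$$X=\sqrt\rho\,S+\sqrt{1-\rho}\,\xi,\qquad \xi\sim\gamma\text{ independent of }S,\quad 0<\rho<1.$$
Two rewordings $X,X'$ then have correlation $\rho$. A judge is any measurable map $p:\mathbb R^n\to\Delta_C$. It absorbs the rendering of $X$ as text, the network, any reasoning, the decoder, and the parser. We measure the size of a rewording by
$$\varepsilon=\mathbb E|X_1-X_1'|=2\sqrt{(1-\rho)/\pi}.$$

A deterministic judge is a partition $\mathcal R=(R_1,\dots,R_C)$. The Gaussian area of its decision boundary is $\operatorname{Per}(\mathcal R)=\frac12\sum_cP_\gamma(R_c)$, where $P_\gamma$ is Gaussian perimeter. Call $\mathcal R$ *polyhedral* if the verdict depends only on the signs of finitely many affine functions.

Let $v\in\Delta_C$ have positive entries, and let $n\ge C-1$. Milman and Neeman (2022) prove that, among partitions with $\gamma(R_c)=v_c$, the Voronoi cells of $C$ equidistant points minimize $\operatorname{Per}$. We call this the *simplicial partition* and write $I(v)$ for its perimeter, which does not depend on $n$.

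## 3 The Frontier between Repeatability and Prompt Stability

One curve describes the frontier for every alphabet. Let $G$ be a centered Gaussian variable with $\mathbb E|G|=1$. For a distribution function $F$ on the line, put
$$A(F)=2\int F(1-F)\,dx,\qquad B_\varepsilon(F)=\mathbb E\int\bigl(F(x+\varepsilon G)-F(x)\bigr)^2dx.$$
These are the call variation and prompt dispersion per unit boundary area when a verdict probability crosses the boundary with profile $F$. Define
$$h(s)=\inf\{B_1(F):A(F)\le s\},\qquad s\ge0.$$

**Theorem 1 (The stability frontier).** *Fix $C\ge2$, and consider Gaussian rewording along a sequence with $\rho\to1$.*

*(a) Given decisions. Fix $n$ and a partition with $0<\operatorname{Per}(\mathcal R)<\infty$, and set $\Phi=\varepsilon\operatorname{Per}(\mathcal R)$. Any judges that converge to $\mathcal R$ in $L^1(\gamma)$ satisfy*
$$U_{\rm prompt}\ \ge\ (1-o(1))\,\Phi\,h(U_{\rm call}/\Phi).\tag{2}$$

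*(b) All judges. Fix $v\in\Delta_C$ with positive entries, and set $\Phi=\varepsilon I(v)$. Then (2) holds for any judges, in any dimensions, with $\mathbb Ep\to v$ and $U_{\rm call}\to0$.*

*(c) Attainment. Let the partition in (a) be polyhedral, and let $0\le u\to0$ at any rate. Some judges converging to $\mathcal R$ have*
$$U_{\rm call}\le(1+o(1))u,\qquad U_{\rm prompt}\le(1+o(1))\,\Phi\,h(u/\Phi).$$
*In particular, the simplicial partition shows that (b) is attained.*

*(d) Shape. We have $h(0)=1$ and*
$$s^2+\frac{\pi^3}{32}\ \le\ \bigl(s+h(s)\bigr)^2\ \le\ s^2+1.\tag{3}$$
*Moreover, $(s+h(s))^2-s^2\to\pi^3/32$ as $s\to\infty$.*

The case $u=0$ identifies $\Phi$ asymptotically. It is the flip rate of a polyhedral $\mathcal R$ in (a), and the least deterministic flip rate in (b). Combining (2) and (3) gives
$$U_{\rm total}^2\ \ge\ U_{\rm call}^2+\Bigl(\frac{\pi^3}{32}-o(1)\Bigr)\Phi^2.\tag{4}$$
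By (c) and (d), the constant cannot be increased. Along the whole frontier, $\kappa/\Phi$ stays asymptotically between .984 and 1.

When call variation is much larger than $\Phi$, (4) becomes $U_{\rm call}U_{\rm prompt}\ge(\pi^3/64-o(1))\Phi^2$. In that regime, halving call variation doubles the least possible prompt dispersion.

**Rewordings of any size.** For balanced binary judges, the law also has a form with no limit.

**Theorem 2 (A non-asymptotic law).** *Under Gaussian rewording with any $n$ and any $0<\rho<1$, every binary judge with $\mathbb Ep=(1/2,1/2)$ satisfies*
$$1-4U_{\rm total}^2\ \le\ \rho^{\pi/4}\,\bigl(1-4U_{\rm call}^2\bigr).\tag{5}$$
*No larger exponent is valid for all such judges and all $\rho$.*

## 4 Cooling Nearly Conserves the Index

We next locate temperature sampling relative to the frontier. Let the logits $z:\mathbb R^n\to\mathbb R^C$ be continuous and affine on each of finitely many polyhedral pieces, as in a ReLU network. Call them *generic* if:

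- no difference $z_a-z_b$ with $a\ne b$ is constant on a piece;
- the set where the two largest logits tie has positive area;
- almost every point of that set is interior to a piece and has exactly two maximal logits.

Let $\mathcal R$ be the greedy partition. Draw a boundary point from normalized Gaussian surface measure, and let $g$ be the norm of the gradient of the tied logits' difference there. The number $\Lambda=\mathbb E[g]\,\mathbb E[1/g]\ge1$ measures how unevenly the logits cross the boundary.

**Theorem 3 (Cooling).** *Fix generic logits, let $p=\operatorname{softmax}(z/T)$, and set $\Phi=\varepsilon\operatorname{Per}(\mathcal R)$. Under Gaussian rewording, as $\rho\to1$ and $T\downarrow0$ at any relative rates,*
$$U_{\rm call}\sim2T\operatorname{Per}(\mathcal R)\,\mathbb E[1/g],\qquad 1-o(1)\ \le\ \frac{\kappa^2}{\Phi^2}\ \le\ \frac\pi3\Lambda+o(1).\tag{6}$$

The index is therefore an asymptotic upper forecast of the greedy flip rate. When $\Lambda=1$, it is too large by at most 2.4%.

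The simplicial partition has affine logits with $\Lambda=1$. At fixed call variation, $U_{\rm prompt}$ is a concave function of $\kappa^2$ that vanishes at zero. Hence softmax on those logits exceeds the least possible prompt dispersion by a factor of at most $(\pi/3)/(\pi^3/32)+o(1)$, which is eventually below 1.081.

**A check against published estimates.** Table 1 applies (1) to the component estimates of Feng et al. (2026). It has no fitted parameter, but it is a post hoc comparison of point estimates.

*Table 1. Each cell lists values at $T=1$, $.2$, and $0$. Here $U_{\rm prompt}$ is the published prompt estimate plus the interaction estimate.*

| Judge and items | $U_{\rm call}$ | $U_{\rm prompt}$ | $\kappa$ |
|---|---|---|---|
| Qwen, all 40 | .354, .083, .006 | .021, .070, .106 | .125, .128, .112 |
| Qwen, LLMBar | .294, .068, .002 | .016, .042, .071 | .099, .086, .073 |
| Qwen, JudgeBench | .414, .097, .009 | .027, .098, .141 | .151, .169, .150 |
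| Gemma, all 40 | .045, .008, .000 | .036, .055, .063 | .067, .063, .064 |

From the $T=1$ estimates alone, $\kappa/U_{\rm prompt}$ forecasts that cooling multiplies prompt dispersion by 5.8 for Qwen and 1.9 for Gemma. The observed factors are 5.0 and 1.8. Prompt dispersion ranks the two judges differently at $T=1$ and $T=0$, while the index gives the same ranking at all three temperatures.

## 5 Voting and Token-Level Rewording

Because the judge in Theorem 1 is arbitrary, it can be an entire evaluation protocol.

**Corollary 1 (Protocols with $K$ prompts).** *Suppose a protocol sees an item only through $K$ independent Gaussian rewordings. It may make any number of adaptive calls and use any voting rule. Define $U_{\rm call}$ by rerunning it on the same prompts, and $U_{\rm total}$ by drawing new prompts. Under the hypotheses of Theorem 1(b), inequalities (2) and (4) hold with $\Phi/\sqrt K$ in place of $\Phi$. A protocol that can average the $K$ latent vectors attains this frontier.*

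If the gold label depends only on the item, two runs can disagree only when at least one is wrong. Thus $\kappa^2\le2U_{\rm prompt}U_{\rm total}\le4U_{\rm prompt}\Pr(\text{error})$, and
$$U_{\rm prompt}\cdot\Pr(\text{error})\ \ge\ \Bigl(\frac{\pi^3}{128}-o(1)\Bigr)\frac{\Phi^2}{K}.$$

**Discrete features.** Inequality (4) extends beyond Gaussian inputs. Let an item consist of independent features from a fixed finite probability space $\Omega$. A rewording resamples each feature independently with probability $1-\sqrt\rho$. The *influence* of feature $i$ on a judge is $\max_c\mathbb E\operatorname{Var}_{x_i}p_c$.

**Proposition 2 (Low-influence judges).** *For every $\Omega$, $C$, $\rho$, and $\delta>0$ there is $\iota>0$ with the following property. For each judge $p$ on $\Omega^n$ with all influences at most $\iota$, some judge $q$ under Gaussian rewording with the same $\rho$ satisfies*
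$$\|\mathbb Eq-\mathbb Ep\|\le\delta,\qquad|U_{\rm total}(q)-U_{\rm total}(p)|\le\delta,\qquad U_{\rm call}(q)\ge U_{\rm call}(p)-\delta.$$
*Consequently, under the hypotheses of Theorem 1(b), inequality (4) holds for such judges when their influences vanish fast enough as $\rho\to1$.*

## 6 Conclusion

Under small Gaussian rewordings and small call variation, all judges face the same exchange between repeatability and prompt stability. Temperature sampling is already close to optimal when the logits cross the decision boundary at a uniform rate. Fresh prompts improve the frontier, and further calls on the same prompts do not. The index $\kappa$ can be reported from measurements that prompt-sensitivity studies already collect.

**Limitations and future work.** Theorems 1 and 3 are asymptotic, fix the alphabet, and give no convergence rate. At fixed $\rho$, simplicial partitions need not be optimal even among deterministic judges (Heilman et al., 2016). We bound $h$ closely but have no closed form for it. Theorem 3 concerns a single softmax verdict, so it does not describe cooling a long reasoning trace. Real prompt effects need not be Gaussian, and $\Lambda$ is unknown for the judges in Table 1. A prospective test on further judges would show how widely the forecast applies.

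# Supplementary Material

Write $c_*=\pi^3/32$, and let $\varphi$ be the standard normal density. Define $\mathcal I(a)=\varphi(\theta)$ when $\gamma((\theta,\infty))=a$, with $\mathcal I(0)=\mathcal I(1)=0$.

The operator $Q_\rho f(x)=\mathbb E[f(X')\mid X=x]$ multiplies degree-$k$ Hermite polynomials by $\rho^k$. It is compact and positive definite on $L^2(\gamma)$, and $\partial_wQ_\rho=\rho\,Q_\rho\partial_w$.

We often write $X=M+D/2$ and $X'=M-D/2$. Then $M\sim N(0,\frac{1+\rho}2I_n)$ is independent of $D$, whose coordinates are independent copies of $\varepsilon G$.

## A The One-Dimensional Profile

Let $\eta,\eta'$ be independent with distribution function $F$, and put $W=\eta-\eta'$. Computing the overlap of two random intervals of length $|d|$ gives
$$k_F(d):=\int\bigl(F(x+d)-F(x)\bigr)^2dx=\mathbb E(|d|-|W|)_+.$$
Since $G$ is symmetric,
$$A(F)=\mathbb E|W|,\qquad A(F)+B_\varepsilon(F)=\mathbb E\max(|W|,\varepsilon|G|)=\mathbb E|W+\varepsilon G|.\tag{S1}$$
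The function $\sqrt{k_F}$ is subadditive and nondecreasing in $|d|$. Jensen's inequality gives $k_F(\varepsilon)\le B_\varepsilon(F)$. Hence
$$k_F(d)\le(1+|d|/\varepsilon)^2B_\varepsilon(F).\tag{S2}$$
By rescaling, the infimum of $B_\varepsilon(F)$ subject to $A(F)\le a$ is $\varepsilon h(a/\varepsilon)$.

**Proof of Theorem 1(d).** If $A(F)=0$, then $W=0$ and $B_1(F)=1$. Gaussian $\eta$ in (S1) gives the upper bound in (3).

For the lower bound, assume $A(F)<\infty$. Let $F_t$ be $F$ convolved with a centered Gaussian of variance $\pi t/4$. Since $\mathbb EG^2=\pi/2$, we have $a(t):=A(F_t)=\mathbb E|W+\sqrt tG|$. Its derivative is $\pi/2$ times the density of $W+\sqrt tG$ at zero, so $a'(t)=\frac\pi2\int(F_t')^2$. Cauchy–Schwarz gives
$$(a^2)'=2\pi\int F_t(1-F_t)\int(F_t')^2\ \ge\ 2\pi\Bigl(\int_0^1\sqrt{y(1-y)}\,dy\Bigr)^2=c_*.$$
Integrating over $t\in[0,1]$ yields $B_1\ge\sqrt{A^2+c_*}-A$. The right side decreases in $A$, which proves (3).

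The profile $F(x)=\sin^2(x/L)$ on $[0,\pi L/2]$ gives equality in Cauchy–Schwarz. Since $B_1(F)\le\frac\pi2\int(F')^2$, choosing $L$ so that $A(F)=s$ gives $h(s)\le c_*/(2s)$. Together with (3), this proves the limit. ∎

**Lemma S1 (Supporting lines).** *Put $\alpha(\lambda)=\inf_{s\ge0}[h(s)+\lambda s]$. Then $\alpha(\lambda)\le\sqrt{2\lambda}$. For each $s\ge0$ there is $\lambda\in(0,1]$ with*
$$\alpha(\lambda)=h(s)+\lambda s,\qquad\lambda s\le6h(s),\qquad1/\lambda\le3(2s+1)^2.$$

**Proof.** The first claim follows from $h(s)\le1/(2s)$.

Represent $\eta$ by its quantile function. On nondecreasing functions, $|W|$ depends linearly on this representation. Thus $A$ is linear and $B_1=\mathbb E(|G|-|W|)_+$ is convex, so $h$ is convex. Also $h(0)=1$, $h(s)\ge1-s$, and $h$ is positive and tends to zero. It therefore has a supporting line at $s$ of slope $-\lambda$, with $\lambda\in(0,1]$.

From $h(s)+\lambda s\le\sqrt{2\lambda}$ we get $\lambda s^2\le2$, $\lambda s\le\sqrt2$, and $\lambda\ge h(s)^2/2$. Both remaining bounds follow from $h(s)\ge c_*/(2s+1)$, a consequence of (3). ∎

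## B Lower Bounds for Arbitrary Judges

For $f:\mathbb R^n\to[0,1]$, define
$$\mathcal F_{\rho,\lambda}(f)=\mathbb E\bigl(f(X)-f(X')\bigr)^2+2\lambda\,\mathbb E[f(1-f)].$$
Then $U_{\rm prompt}+\lambda U_{\rm call}=\frac12\sum_c\mathcal F_{\rho,\lambda}(p_c)$. Call a sequence $(\rho_j,\lambda_j)$ *admissible* if $0<\lambda_j\le1$ and $\varepsilon_j^2/\lambda_j\to0$. Write $\mathcal F_j$ for its functionals, and put $e_j=\varepsilon_j\alpha(\lambda_j)$.

For $0<\delta<1/2$, let $\chi_\delta(t)=\min\{1,(t-\delta)_+/(1-2\delta)\}$. Replacing $f$ by $\chi_\delta(f)$ multiplies both squared increments and $f(1-f)$ by at most $(1-2\delta)^{-2}$.

### B.1 One category

**Lemma S2.** *Along an admissible sequence, functions $f_j:\mathbb R^{n_j}\to[0,1]$ with $\mathbb Ef_j\to a$ satisfy $\liminf\mathcal F_j(f_j)/e_j\ge\mathcal I(a)$.*

**Proof.** We may assume that $0<a<1$ and that the ratios converge to a finite limit.

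Borell's theorem states that, among sets $R,R'$ of given Gaussian measures, $\Pr(X\in R,X'\in R')$ is maximized by nested half-spaces. Apply it to every pair of upper level sets of $f_j$. Replacing $f_j$ by the nondecreasing function on $\mathbb R$ with the same Gaussian distribution then cannot increase $\mathcal F_j$. Make this replacement.

Now $\mathbb Ef_j(1-f_j)=O(e_j/\lambda_j)=O(\varepsilon_j/\sqrt{\lambda_j})\to0$. By Helly's selection theorem, $f_j(x)\to\mathbf 1\{x>\theta\}$ for $x\ne\theta$, where $\gamma((\theta,\infty))=a$. For fixed $\delta$ and large $j$, the function $F=\chi_\delta(f_j)$ therefore agrees almost everywhere with the distribution function of a law on $[\theta-\delta,\theta+\delta]$.

When $|D|\le\delta$, the increment $F(X)-F(X')$ vanishes unless $|M-\theta|\le2\delta$. On that interval, the densities of $M$ and $X$ are at least $m_\delta-o(1)$, where $m_\delta=\min_{|x-\theta|\le2\delta}\varphi(x)$. By (S2),
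$$\mathbb E[k_F(D);|D|>\delta]=o(B_{\varepsilon_j}(F)),$$
uniformly in $F$. Consequently,
$$(1-2\delta)^{-2}\mathcal F_j(f_j)\ \ge\ (m_\delta-o(1))\bigl(B_{\varepsilon_j}(F)+\lambda_jA(F)\bigr)\ \ge\ (m_\delta-o(1))\,e_j.$$
Let $\delta\to0$. ∎

### B.2 From means to perimeter

**Lemma S3.** *Fix $n$. Along an admissible sequence, suppose that $f_j:\mathbb R^n\to[0,1]$ converge weakly in $L^2(\gamma)$ to $f$, and that $L=\liminf\mathcal F_j(f_j)/e_j<\infty$. Then $f=\mathbf 1_R$ for a set with $P_\gamma(R)\le L$.*

**Proof.** Fix $0<t<1$ and put $f_j^y(x)=f_j(\sqrt{1-t^2}\,y+tx)$. For large $j$, define $\rho_j'\in(0,1)$ by $1-\rho_j'=(1-\rho_j)/t^2$. With $Y\sim\gamma$,
$$\mathcal F_j(f_j)=\mathbb E_Y\,\mathcal F_{\rho_j',\lambda_j}(f_j^Y).$$
The new sequence is admissible, with normalization $e_j/t$. For every $y$, weak convergence gives $\mathbb Ef_j^y\to g_t(y)$, where $g_t=Q_{\sqrt{1-t^2}}f$. Lemma S2 and Fatou's lemma imply
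$$\mathbb E\,\mathcal I(g_t)\le tL.\tag{S3}$$
As $t\to0$, $g_t\to f$ in $L^2$. Hence $\mathbb E\,\mathcal I(f)=0$, and $f$ is an indicator.

We next use the gradient bound of Bakry and Ledoux (1996), whose short proof we recall. Gaussian integration by parts gives
$$\nabla g_t(y)=\frac{\sqrt{1-t^2}}{t}\,\mathbb E[Xf^y(X)].$$
Among $[0,1]$-valued functions with mean $a$, half-space indicators maximize the norm of this first moment, and the maximum is $\mathcal I(a)$. Thus $|\nabla g_t|\le\mathcal I(g_t)/t$. By (S3), $\mathbb E|\nabla g_t|\le L$. Lower semicontinuity of Gaussian total variation completes the proof. ∎

### B.3 Removing the dimension

**Lemma S4.** *Fix $0<\rho<1$, $0<\lambda\le1$, and $v\in\Delta_C$ with positive entries. The infimum of $U_{\rm prompt}+\lambda U_{\rm call}$ over judges with mean $v$ is the same in every dimension $n\ge C-1$.*

**Proof.** We have
$$U_{\rm prompt}+\lambda U_{\rm call}=\lambda+(1-\lambda)\mathbb E\|p\|^2-\langle p,Q_\rho p\rangle.$$
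For $\zeta>0$, set
$$\Psi(q)=(1-\lambda)\|q\|^2+\zeta\sum_cq_c\log q_c,\qquad\mathcal J(p)=\mathbb E\Psi(p)-\langle p,Q_\rho p\rangle.$$
The entropy term changes the objective by at most $\zeta\log C$. It suffices to show that $\mathcal J$ has a minimizer depending on at most $C-1$ linear coordinates.

*Existence.* The feasible set is weakly compact. The first term of $\mathcal J$ is weakly lower semicontinuous by convexity. The second is weakly continuous because $Q_\rho$ is compact. Let $p$ be a minimizer.

*Regularity.* Positivity of $Q_\rho$ gives
$$\mathcal J(q)\le\mathbb E\Psi(q)-2\langle q,Q_\rho p\rangle+\langle p,Q_\rho p\rangle,$$
with equality at $q=p$. So $p$ also minimizes the strictly convex right side over feasible $q$.

Let $\Psi^*(y)=\max_{q\in\Delta_C}[y\cdot q-\Psi(q)]$. The entropy term makes the maximizer $\nabla\Psi^*(y)$ unique and interior, and the implicit function theorem makes it smooth. Since $v$ has positive entries, the function
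$$b\mapsto\mathbb E\Psi^*(2Q_\rho p+b)-b\cdot v$$
is coercive on $\{\sum_cb_c=0\}$. At its minimum, $\nabla\Psi^*(2Q_\rho p+b)$ has mean $v$ and hence solves the convex problem. By uniqueness,
$$p=\nabla\Psi^*(2Q_\rho p+b).$$
The function $Q_\rho p$ is smooth and bounded, with bounded gradient. Therefore $p$ is smooth, has bounded gradient, and takes values in a compact subset of the open simplex.

*Translations.* The vector $\nabla\Psi(p)-2Q_\rho p-b$ is everywhere a multiple of $(1,\dots,1)$. Differentiate in a direction $w$ and pair with $u=\partial_wp$, whose coordinates sum to zero. This gives
$$\mathbb E[u^\top\nabla^2\Psi(p)u]=2\rho\langle u,Q_\rho u\rangle.$$
If $\mathbb Eu=0$, then $p+su$ is feasible for small $|s|$. Minimality implies
$$0\le\frac{d^2}{ds^2}\mathcal J(p+su)\Big|_{s=0}=-2(1-\rho)\langle u,Q_\rho u\rangle,$$
so $u=0$. Thus $p$ is constant along the kernel of the linear map $w\mapsto\mathbb E\,\partial_wp$, which has rank at most $C-1$. ∎

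### B.4 Proof of Theorem 1(a,b)

In both cases $U_{\rm call}\to0$. Put $s=U_{\rm call}/\Phi$ and choose $\lambda$ by Lemma S1. The resulting sequence is admissible, because $\varepsilon^2/\lambda\le3\varepsilon^2(2s+1)^2\to0$. We claim that
$$U_{\rm prompt}+\lambda U_{\rm call}\ge(1-o(1))\,\Phi\,\alpha(\lambda).\tag{S4}$$

In case (a), apply Lemma S3 to each coordinate and sum.

In case (b), add unused coordinates if $n<C-1$. Lemma S4 replaces each judge by one on $\mathbb R^{C-1}$ with the same mean, increasing the left side of (S4) by at most $o(e_j)$. If (S4) failed, it would fail by a fixed factor along a weakly convergent subsequence of these judges. By Lemma S3, the limit would be a partition with measures $v$ and perimeter below $I(v)$. This contradicts the Milman–Neeman theorem.

Finally, $\Phi\alpha(\lambda)=\Phi h(s)+\lambda U_{\rm call}\le7\Phi h(s)$. Subtracting $\lambda U_{\rm call}$ from (S4) gives (2). ∎

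## C Attaining the Frontier

### C.1 Proof of Theorem 1(c)

Choose $F$ with median zero such that
$$A(F)\le u/\operatorname{Per}(\mathcal R),\qquad B_\varepsilon(F)\le(1+o(1))\,\varepsilon h(u/\Phi).$$
Since $A(F)\to0$, these laws concentrate at zero. Fix $\delta$ and replace $F$ by $\chi_\delta(F)$. The new law is eventually supported in $[-\delta,\delta]$, and both bounds worsen by at most the factor $(1-2\delta)^{-2}$.

Up to a null set, write the verdict of $\mathcal R$ as $\Gamma((\mathbf 1\{\ell_i(x)\ge0\})_{i\le m})$, where the $\ell_i$ are signed distances to distinct hyperplanes. At each call, draw independent $\eta_i\sim F$ and return
$$\Gamma\bigl((\mathbf 1\{\ell_i(x)\ge\eta_i\})_{i\le m}\bigr).$$
These judges converge to $\mathcal R$.

Put $d_i=|F(\ell_i(X))-F(\ell_i(X'))|$. Using the same $\eta_i$ at both points shows that the total variation distance between $p(X)$ and $p(X')$ is at most $\sum_id_i$. Hence
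$$\tfrac12\|p(X)-p(X')\|^2\le m\sum_id_i^2.$$
The densities of $\ell_i(M)$ are bounded, so by (S2) the event $|D|>\delta$ contributes $o(B_\varepsilon(F))$ to $U_{\rm prompt}$.

On $|D|\le\delta$, call $i$ *active* if $|\ell_i(M)|\le2\delta$. Call it *pivotal* if changing its sign at $M$ changes $\Gamma$. Inactive indices have deterministic signs and $d_i=0$. If $i$ is the only active index, the left side above equals $d_i^2\mathbf 1\{i\text{ pivotal}\}$. Therefore, in all cases,
$$\tfrac12\|p(X)-p(X')\|^2\le\sum_id_i^2\Bigl(\mathbf 1\{i\text{ pivotal}\}+m\,\mathbf 1\{\text{some }k\ne i\text{ is active}\}\Bigr).$$

Condition the $i$th term on $\ell_i(M)=t$ with $|t|\le2\delta$. Multiply the conditional mean of the bracket by the density of $\ell_i(M)$. As $\rho\to1$ and $\delta\to0$, this product converges uniformly in $t$ to the Gaussian area of the decision boundary within hyperplane $i$, because distinct hyperplanes meet in zero area. These areas sum to $\operatorname{Per}(\mathcal R)$. Thus
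$$U_{\rm prompt}\le\bigl(\operatorname{Per}(\mathcal R)+r_\delta+o(1)\bigr)B_\varepsilon(F),$$
where $r_\delta\to0$ as $\delta\to0$.

The same pointwise bound holds for $1-\|p(X)\|^2$, with $X$ in place of $M$ and $2F(\ell_i(X))(1-F(\ell_i(X)))$ in place of $d_i^2$. It gives
$$U_{\rm call}\le\bigl(\operatorname{Per}(\mathcal R)+r_\delta+o(1)\bigr)A(F).$$
Let $\delta\to0$ slowly along the sequence. ∎

### C.2 Proof of Theorem 3

**Reduction to the boundary.** Let $r(x)$ be the gap between the two largest logits. It is Lipschitz, with some constant $L$. Constants $c$ below depend only on $z$. Softmax satisfies $1-\max_ap_a\le Ce^{-r/T}$ and $\|\nabla p\|\le cT^{-1}e^{-r/T}$. Applying these along the segment from $X$ to $X'$ gives
$$\|p(X)-p(X')\|\le c\min(1,|D|/T)\,e^{-(r(M)-L|D|)_+/T}.\tag{S5}$$

Divide space into finitely many polyhedra $\Pi$ on which $z$ is affine and the unordered top pair $\{a,b\}$ is fixed. Let $H$ be the zero hyperplane of the affine function $z_a-z_b$ on $\Pi$. Write $\nu$ for its unit normal and $g$ for the gradient norm.

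Set $\ell=\max(T,\varepsilon)$, and substitute $M=y+\ell t\nu$ with $y\in H$, and $D=\varepsilon D'$. For $M\in\Pi$, (S5) implies
$$(\ell/\varepsilon)\,\|p(X)-p(X')\|\le c\,(1+|D'|)\,e^{-(g|t|-L|D'|)_+}.$$
The square of the right side is integrable in $t$ and against the law of $D'$. The density of $M$ supplies an integrable bound in $y$.

By genericity, almost every $y\in H$ lies in the interior of $\Pi$ or outside its closure. Near an interior point, all other logits lie below $z_a,z_b$ by a fixed gap. There $p$ differs from the two-category softmax by $o(1)$ in $C^1$ norm.

Let $F_w(x)=1/(1+e^{-x/w})$, and let $a_\Pi$ be the Gaussian area of $\Pi\cap H$. Apply dominated convergence to the difference between the rescaled integrand and its two-category counterpart. The contribution of $\{M\in\Pi\}$ to $U_{\rm prompt}$ is
$$a_\Pi B_\varepsilon(F_{T/g})+o(\varepsilon^2/\ell).$$
Similarly, substitute $X=y+Tt\nu$ and use $1-\|p\|^2\le2Ce^{-g|t|}$. The contribution of $\{X\in\Pi\}$ to $U_{\rm call}$ is $a_\Pi A(F_{T/g})+o(T)$.

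Here $A(F_{T/g})=2T/g$, and (3) shows that $B_\varepsilon(F_{T/g})$ is at least a constant times $\varepsilon^2/\ell$. Both errors are therefore negligible after summing over $\Pi$.

**Evaluating the index.** The logistic law is a scale mixture of centered Gaussians (Andrews and Mallows, 1974). So the difference of two independent standard logistic variables has the law of $VG$, with $V>0$ independent of $G$.

Its mean absolute value gives $\mathbb EV=2$. Its density at zero is $\int(F_1')^2=1/6$, while that of $G$ is $1/\pi$. Hence $\mathbb E[1/V]=\pi/6$.

Let $Y=TV/g$, with $g$ drawn from the boundary independently of $V$. By (S1),
$$U_{\rm call}\sim\operatorname{Per}(\mathcal R)\,\mathbb EY,\qquad U_{\rm prompt}\sim\operatorname{Per}(\mathcal R)\,\mathbb E\bigl[\sqrt{Y^2+\varepsilon^2}-Y\bigr].$$
With $Z=Y+\sqrt{Y^2+\varepsilon^2}$, equation (1) gives $\kappa^2/\Phi^2\sim\mathbb E[Z]\,\mathbb E[1/Z]$, and this product is at least one.

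For the upper bound, $Z$ increases in $Y$ while $Z/Y$ decreases. For independent copies it follows that $Z/Z'+Z'/Z\le Y/Y'+Y'/Y$. Taking expectations gives
$$\mathbb E[Z]\,\mathbb E[1/Z]\le\mathbb E[Y]\,\mathbb E[1/Y]=\pi\Lambda/3.\qquad∎$$

## D Non-Asymptotic Inequalities

### D.1 Proof of Proposition 1

Put $q=P_1$, $q'=P_1'$, and $m=(q+q')/2$. The threshold density is concave, so $\tau$ separates $q$ from $q'$ with probability at most $\frac8\pi|q-q'|\sqrt{m(1-m)}$. We have
$$\mathbb E(q-q')^2=U_{\rm prompt},\qquad 4\,\mathbb E[m(1-m)]=U_{\rm total}+U_{\rm call}.$$
Cauchy–Schwarz gives the flip bound.

Let $\psi$ be the distribution function of $\tau$. Given $q$, the frozen judge disagrees with a call with probability $2q(1-q)+(\psi(q)-q)(1-2q)$. The last term is nonpositive, because $\psi(q)\le q$ for $q\le1/2$ and $\psi(q)\ge q$ for $q\ge1/2$. ∎

### D.2 A scalar inequality

For $x,y\in[-1,1]$, set
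$$\omega(x)=\frac4\pi\int_0^x\sqrt{1-t^2}\,dt,\qquad J(y)=\sqrt{2\pi}\,\mathcal I\Bigl(\frac{1+y}2\Bigr).$$

**Lemma S5.** *We have $J(y)^2+\frac\pi2y^2\ge1$ and $J(\omega(x))^2+\frac\pi2(\omega(x)-x)^2\le(1-x^2)^2$.*

**Proof.** The identity $\mathcal I\mathcal I''=-1$ gives $(J^2)''\ge-\pi$. Since $J(0)=1$ and $J'(0)=0$, the first claim follows.

For the second, assume $x\ge0$ by symmetry, and put $b=1-x^2$. We use three bounds.

First, $J(y)^2\le(1-y^2)^{\pi/2}$. If $y=\gamma([-z,z])$, then $J(y)=e^{-z^2/2}$. The square $[-z,z]^2$ has no more Gaussian measure than the centered disc of equal area. This gives Pólya's bound $y^2\le1-e^{-2z^2/\pi}$, which is the assertion.

Second, $1-\omega^2\le b^{3/2}(1-x^2/10)$. The function $\omega^2+b^{3/2}(1-x^2/10)$ equals one at $x=0$ and $x=1$. Its derivative is
$$x\sqrt b\,\Bigl(\frac8\pi\frac{\omega(x)}x-\frac{16}5+\frac{x^2}2\Bigr).$$
In the series $\omega(x)/x=\frac4\pi(1-x^2/6-\cdots)$, every term after the first is negative. Since $32/(6\pi^2)>1/2$, the bracket decreases. The function therefore rises and then falls, so it is at least one.

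Third, $0\le\omega-x\le xb/2$. The left inequality follows from concavity. For the right one, the probability densities $\frac4\pi\sqrt b$ and $\frac32b$ cross once in $(0,1)$, and the latter is larger at zero. Thus $\omega(x)\le(3x-x^3)/2$.

Using $3\pi/4\ge7/3$ and $b^{1/3}\le1-x^2/3$, the first two bounds give
$$J(\omega)^2\le b^2(1-x^2/3)(1-x^2/10)\le b^2(1-2x^2/5).$$
The third gives $\frac\pi2(\omega-x)^2\le\frac\pi8x^2b^2$. Since $\pi/8<2/5$, the claim follows. ∎

### D.3 Proof of Theorem 2

Bobkov (1997) proved that every locally Lipschitz $g:\mathbb R^n\to[0,1]$ satisfies
$$\mathcal I(\mathbb Eg)\le\mathbb E\sqrt{\mathcal I(g)^2+|\nabla g|^2}.$$
Let $f:\mathbb R^n\to[-1,1]$ be smooth with mean zero, and put $b=1-f^2$. Taking $g=(1+\omega(f))/2$ gives
$$J(\mathbb E\omega(f))\le\mathbb E\sqrt{J(\omega(f))^2+\tfrac8\pi b|\nabla f|^2}.$$
Since $\mathbb E\omega(f)=\mathbb E[\omega(f)-f]$, Lemma S5 and Minkowski's inequality yield
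$$\begin{aligned}
1&\le\sqrt{J(\mathbb E\omega(f))^2+\tfrac\pi2\bigl(\mathbb E[\omega(f)-f]\bigr)^2}\\
&\le\mathbb E\sqrt{J(\omega(f))^2+\tfrac\pi2(\omega(f)-f)^2+\tfrac8\pi b|\nabla f|^2}\\
&\le\mathbb E\sqrt{b\,\bigl(b+\tfrac8\pi|\nabla f|^2\bigr)}.
\end{aligned}$$
With $u=\mathbb Eb$, Cauchy–Schwarz now gives
$$1-u^2\le\frac8\pi\,u\,\mathbb E|\nabla f|^2.\tag{S6}$$

Apply (S6) to $f_t=Q_{e^{-t}}(2p_1-1)$ for $t>0$, and write $u(t)=1-\mathbb Ef_t^2$. Since $u'=2\mathbb E|\nabla f_t|^2$,
$$(1-u^2)'\le-\frac\pi2(1-u^2).$$
We have $u(0)=2U_{\rm call}$, and $u(t)=2U_{\rm total}$ when $e^{-2t}=\rho$. Integration proves (5).

For optimality, take $f(x)=\sin(x/L)$ on $|x|\le\pi L/2$, extended by $\pm1$. If (5) held with exponent $\beta$, differentiating at $\rho=1$ would give
$$\beta\le\frac{2u\,\mathbb E(f')^2}{1-u^2}.$$
As $L\to0$, we have $u\sim\varphi(0)\pi L/2$ and $\mathbb E(f')^2\sim\varphi(0)\pi/(2L)$. Hence $\beta\le\pi/4$. ∎

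## E Protocols and Discrete Features

**Proof of Corollary 1.** The protocol's verdict law is a function of its $K$ latent vectors. Change variables to their standardized mean and $K-1$ standardized orthogonal contrasts. Between independent sets of prompts, the contrasts have correlation zero. The means have the Spearman–Brown correlation
$$\rho_K=\frac{K\rho}{1+(K-1)\rho}.$$

Raise every correlation to $\rho_K$. By the Hermite expansion, this can only decrease $U_{\rm prompt}$. It leaves $U_{\rm call}$ and the verdict shares unchanged. Apply Theorem 1(b), using $1-\rho_K\sim(1-\rho)/K$ and $1-\rho_K\ge(1-\rho)/K$. Since $\Phi h(u/\Phi)$ increases in $\Phi$, the lower bound follows. Theorem 1(c), applied to the standardized mean, gives attainment. ∎

**Proof of Proposition 2.** Expand $p$ as a multilinear polynomial in orthonormal bases for its features. Let $\tilde p$ be the result of multiplying the degree-$k$ part by $(1-\beta)^k$. This averages $p$ over resampled features, so $\tilde p$ still takes values in $\Delta_C$. Let $\tilde q$ be the same polynomial in independent standard Gaussians.

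We use the invariance principle of Mossel et al. (2010, Section 3) in the following form. For fixed $\Omega$ and $\beta>0$, $\mathbb E\operatorname{dist}(\tilde q_c,[0,1])^2$ tends to zero with the largest influence of $p$, uniformly in $n$.

The coordinates of $\tilde q$ sum to one identically. Its projection $q$ onto $\Delta_C$ therefore satisfies $\mathbb E\|q-\tilde q\|^2\to0$ with the influences. The coefficient expansions give
$$\mathbb E\tilde q=\mathbb Ep,\qquad\mathbb E\|\tilde q\|^2\le\mathbb E\|p\|^2,$$
$$\bigl|\langle\tilde q,Q_\rho\tilde q\rangle-(1-U_{\rm total}(p))\bigr|\le\sup_k\rho^k\bigl(1-(1-\beta)^{2k}\bigr).$$
Choosing $\beta$ small and then $\iota$ small proves the three stated bounds. They imply $\kappa(q)^2\le\kappa(p)^2+4\delta$.

For the last claim, take $\delta=o(\varepsilon^2)$. Along any subsequence on which $U_{\rm total}(p)$ stays away from zero, (4) is immediate. Along any subsequence on which it tends to zero, $U_{\rm call}(q)\le U_{\rm total}(q)\to0$, so (4) applies to $q$ and transfers to $p$. ∎
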